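# Optimal one-pass, dimensionality-oblivious coresets for center-based clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-bounded coreset for k-median is a small weighted set onto which the whole dataset can be moved at a cost of at most ε times the optimum. Badin showed how to build one with two passes over a stream, without knowing the doubling dimension $D$ of the data, and asked whether a single pass suffices.

We show that it does. Our algorithm is deterministic and needs no knowledge of $D$, of the stream length $n$, or of the spread of the data. It uses $O(k(528/\varepsilon)^D\log n)$ words, which for every fixed $D$ matches a lower bound that holds even offline. The same coreset is ε-bounded for every symmetric norm of the distances at once, including k-means and k-center. Allowing $z$ outliers costs only $O(z)$ more words.

# Chapter 1. Introduction

Center-based clustering describes a dataset by $k$ centers, chosen so that the data lie close to them. In k-median, closeness is measured by the sum of the distances. Other norms of the distance vector give k-means and k-center.

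When the data arrive as a stream that is too long to store, the clustering must be computed from a summary. A particularly faithful kind of summary replaces each point by a nearby representative, with a total displacement that is a small fraction of the optimum cost. Such summaries are small when the data have low intrinsic dimension. That dimension is rarely known in advance, so an algorithm should adapt to it while reading.

## 1.1 Previous work

For general metrics, Charikar, O'Callaghan and Panigrahy [9] gave a randomized one-pass summary whose displacement is a constant times the optimum. Braverman, Meyerson, Ostrovsky et al. [5] reduced its size to $O(k\log n)$. Braverman, Lang, Levin and Rudoy [4] lowered the constant to $2+\varepsilon$, and showed that 2 is a barrier in polylogarithmic space.

In low dimension the displacement can be made arbitrarily small. Har-Peled and Mazumdar [19] achieve this in $\mathbb R^d$ with $O(k\varepsilon^{-d}\log n)$ points offline, and with $O(k\varepsilon^{-d}\log^{2d+2}n)$ space on a stream. Other Euclidean streaming constructions that move points are Frahling and Sohler's [17] and, for k-means, the deterministic BICO algorithm [16], of size $O(k\varepsilon^{-(d+2)}\log n)$. Mazzetto, Pietracaprina and Pucci [21] obtained the offline bound in doubling metrics, without knowledge of $D$.

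Our starting point is Badin's thesis [1], which gives two randomized streaming constructions.

- The first [1, Theorem 9] is oblivious to $D$ and takes two passes. Its size is $O(k\log n\cdot(16\alpha/\varepsilon)^D(\log c+2))$, where $\alpha\approx177$. Here $c$ is the largest distance to the first-pass solution divided by a threshold. When the threshold is the average distance, $c$ can be as large as $n$, and the bound reads $O(k(16\alpha/\varepsilon)^D\log^2n)$.
- The second [1, Theorem 11] takes one pass and a budget of $M$ points, and has accuracy $O((k\log^2n/M)^{1/D})$. To reach a prescribed accuracy with it, one must know $D$.

The thesis leaves open whether one pass and full obliviousness can be combined.

Sampling gives smaller summaries if only the cost of each center set has to be preserved. Offline, $\tilde O(kD/\varepsilon^2)$ points suffice in doubling metrics [11], and Euclidean streams need a number of words independent of $n$ [12]. These summaries do not bound the displacement, and we do not improve on their size. Randomized algorithms that withstand adaptively chosen streams are known with ratio $1+\varepsilon$ in Euclidean space [18], and with ratio $O(\log\Delta/\log\log\Delta)$ in general metrics of spread $\Delta$ [10].

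For k-center with $z$ outliers and known $D$, one pass suffices with $(k+z)(O(1)/\varepsilon)^D$ points [6], and the dependence on $z$ can be made additive [14]. Braverman, Jiang, Krauthgamer and Wu [3] preserve the costs of all ordered k-median objectives at once, offline and in $\mathbb R^d$, with $O_{\varepsilon,d}(k^2\log^2n)$ points.

## 1.2 Summary of contributions

Our main result, Theorem 7, answers Badin's question. Let $K=2k(528/\varepsilon)^D$. A deterministic one-pass algorithm, given only $k$, $z$ and $\varepsilon$, maintains an ε-bounded coreset in

$$O\big(\min\{n,\;z+K\log(2+n/K)\}\big)$$

words.

| | [1, Theorem 9] | [1, Theorem 11] | Theorem 7 |
|---|---|---|---|
| Passes | 2 | 1 | 1 |
| Reaches a given ε without knowing $D$ | yes | no | yes |
| Deterministic | no | no | yes |
| Size bound (fixed $D$, $z=0$) | $k\varepsilon^{-D}\log^2n$ | $k\varepsilon^{-D}\log^2n$ | $k\varepsilon^{-D}\log n$ |
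| Objectives | k-median | k-median | all symmetric norms, with outliers |

Theorem 10 shows that our bound is optimal in $n$, $k$, $z$ and $\varepsilon$ up to a factor $2^{O(D)}$, even offline and for k-median alone. We also improve the fixed-budget construction (Theorem 9), and show that worst-case optimal memory cannot be strengthened to instance-optimal memory (Proposition 11).

The algorithm does not use online facility location. It keeps a net at each distance scale and applies to it the decrement step of Misra and Gries [22], sending the removed weight to the next scale. Several ingredients have precedents. Charging decrements to the tail of a distribution is due to Berinde et al. [2]. Passing counts up a *fixed* hierarchy appears in [13, 20], doubling the radius of a net in [8], and the use of top-$\ell$ sums for norm objectives in [7].

We add two rules. The first decides, from distances between stored points alone, that half of the weight about to be moved is far from *every* set of $k$ centers. This removes the need to know $D$. The second discards fine scales in a way that is safe for all norms, without knowing $n$.

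## 1.3 Structure of this paper

Chapter 2 fixes the definitions. Section 3.1 gives the oblivious algorithm and Section 3.2 its fixed-budget variant. Chapter 4 proves the lower bounds, and Chapter 5 concludes.

# Chapter 2. Preliminary notions

A **stream** $X=(x_1,\dots,x_n)$ is a sequence of points of a metric space $(\mathcal M,\delta)$. Its elements are called **items**, and different items may be the same point. An algorithm can evaluate $\delta$ only on points that it currently stores. A word holds a point, a distance, a counter or the exponent of a scale. The **spread** $\Delta$ is the ratio between the largest and the smallest nonzero distance in $X$. Logarithms are binary, and $\log^+y=\max\{0,\log y\}$.

Throughout, $D\ge1$ bounds the **doubling dimension** of the stream's points, or of some space containing them. That is, each ball of that space is covered by $2^D$ balls of half the radius. We use $D$ only through the standard packing bound.

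**Lemma 1.** *If stream points are pairwise more than $s$ apart and lie within distance $R\ge s$ of a stream point, then there are at most $(4R/s)^D$ of them.*

*Proof.* Halving the radius $\lceil\log(2R/s)\rceil$ times covers them by at most $(4R/s)^D$ balls of radius at most $s/2$. Each ball contains at most one of them. □

A **symmetric norm** on $\mathbb R^n$ is a norm invariant under permutations and sign changes of the coordinates. It is monotone on nonnegative vectors. For such a vector $u$, let $\mathrm{Top}_\ell(u)$ be the sum of its $\ell$ largest entries. Then

$$\mathrm{Top}_\ell(u)=\int_0^\infty\min\big\{\ell,\;|\{i:u_i>r\}|\big\}\,dr.\tag{1}$$

**Lemma 2** (Fan's dominance theorem [15]). *If $u,v\in\mathbb R^n_{\ge0}$ satisfy $\mathrm{Top}_\ell(v)\le\mathrm{Top}_\ell(u)$ for all $1\le\ell\le n$, then $\|v\|\le\|u\|$ for every symmetric norm.*

A **solution** is a pair $(C,Z)$. Here $C\subseteq\mathcal M$ is a nonempty set of at most $k$ centers, and $Z$ is a set of at most $z$ indices, the outliers. Its **cost vector** $u(C,Z)$ has $i$-th entry $0$ if $i\in Z$, and $\delta(x_i,C)$ otherwise. The optimum k-median cost is $\nu^\star=\inf\|u(C,Z)\|_1$.

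**Definition** (Bounded coresets). *Let $\tau$ map the items to a set $T\subseteq\mathcal M$, and weight each point of $T$ by its number of preimages. Let $v_i=\delta(x_i,\tau(x_i))$. The weighted set $T$ is an **ε-bounded coreset** if $\|v\|_1\le\varepsilon\nu^\star$. It is a **universal ε-bounded coreset** if*

$$\|v\|\le\varepsilon\,\|u(C,Z)\|$$

*for every symmetric norm and every solution $(C,Z)$.*

For $z=0$ the first notion is the one used in [1, 21]. The second notion implies the first.

# Chapter 3. Streaming algorithms for bounded coresets

Both algorithms of this chapter use the same data structure. They differ in the test that decides when a scale holds too many points.

## 3.1 One-pass dimensionality-oblivious coreset construction

### 3.1.1 Pseudocode and description

Given $k\ge1$, $z\ge0$ and $0<\varepsilon<1$, set

$$a=64/\varepsilon,\qquad b=2k+4z.$$

For each integer $j$, **level** $j$ consists of a weighted set $S_j$ and a counter $e_j$. Only nonempty sets and nonzero counters are stored. A point together with its positive integer weight is an **entry**. The same point may have entries at several levels.

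The algorithm also keeps the number $t$ of items read, the highest level $h$ from which weight has been sent upward, and a nondecreasing potential $\Psi$. Once $\Psi>0$, the **floor** is

$$\varphi=\lfloor\log(\Psi/t^2)\rfloor,$$

always evaluated at the current values of $\Psi$ and $t$. New items enter at the floor, and levels that fall below it are emptied into it.

**Definition** (Full level). *The **degree** of a nonempty level is*

$$\deg_j=\max_{q\in S_j}\big|\{p\in S_j:\delta(p,q)\le(2a+4)2^j\}\big|.$$

*A nonempty level $j\le h$ is **full** if $|S_j|\ge2k\deg_j$. A nonempty level $j>h$ is full if $|S_j|\ge\max\{2k\deg_j,\,b\}$.*

The buffers $Q$, $P$ and $P'$ are weighted sets with at most one entry per stored point. Adding a point that is already present increases its weight. Initially all sets are empty, and $t$, $\Psi$ and all counters are zero. An entry is deleted when its weight drops to zero.

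**Algorithm 1** `Insert(x)`

```
 1  t ← t+1;  add (x,1) to Q
 2  if Ψ = 0 then                                            ▷ start-up
 3      if Q has fewer than b distinct points then return
 4      h ← largest integer with (2a+4)·2^h < δ(p,q) for all p ≠ q in Q
 5      move one unit of weight of every point of Q to S_{h+1}
 6      e_h ← b;  Ψ ← 2^h·b²
 7  while Q ≠ ∅ do
 8      P ← Q;  Q ← ∅;  j ← φ
 9      while P ≠ ∅ do
10          P' ← ∅
11          for each entry (p,w) of P do                     ▷ absorption
12              if some q in S_j has δ(p,q) ≤ 2^j
                    then add w to the weight of one such q
                    else insert (p,w) into S_j
13              while level j is full do                     ▷ promotion
14                  μ ← least weight in S_j;  e_j ← e_j + μ·|S_j|
15                  move weight μ of every point of S_j to P'
16                  Ψ ← max{Ψ, 2^j·(e_j)²};  h ← max{h, j}
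17          for every stored level i < φ: move S_i to Q;  e_i ← 0
18          P ← P';  j ← j+1
```

While $\Psi=0$ the output is $Q$, which represents the stream exactly. Afterwards it is the union of the sets $S_j$, with the weights of equal points added.

### 3.1.2 Analysis

We regard an entry of weight $w$ as holding $w$ specific items, and call its point their **representative**. When part of a weight is moved, the items that move are chosen arbitrarily. The map $\tau$ sends each item to its current representative.

One execution of lines 14–16 is a **promotion from level $j$**. Lines 5–6 also count as a promotion, of $b$ items from level $h$. Let $E_j$ be the total weight promoted from level $j$ so far. Unlike $e_j$, it is never reset.

We first record the invariants of the structure.

**Lemma 3.** *After start-up the following hold.*

1. *The points of $S_j$ are pairwise more than $2^j$ apart.*
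2. *The successive levels of an item strictly increase. An item held in $S_j$ is within $2^{j+1}$ of its representative.*
3. *We have $e_j\le E_j\le t$ and $\varphi\le h$, and the sets $S_j$ with $j>h+1$ are empty.*
4. *We have $E_j=0$ for $j>h$, while $E_h\ge b$ and $\Psi\ge2^hb^2$.*
5. *Every call terminates, and leaves $Q$ empty.*

*Proof.* Claim 1 follows from lines 4 and 12.

For claim 2, note that an item placed by line 5 is at distance zero from its representative. Now take an item about to be absorbed at level $j$. Either it has never been at any level, or it was just promoted from level $j-1$, or line 17 removed it from a level below the floor during this call. The floor does not decrease within a call, so in the last case its old level is also below $j$. By induction, the item is within $2^j$ of its representative in all three cases. Line 12 adds at most $2^j$ to this distance.

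By claim 2, no item is promoted twice from the same level, so $e_j\le E_j\le t$. Hence $\Psi\le2^ht^2$, which gives $\varphi\le h$. Absorptions happen only at the floor, or one level above a promotion. This proves claim 3.

The promotion that gives $h$ a new value involves at least $b$ points. This proves claim 4.

Finally, a promotion from level $j$ needs two stream points more than $2^j$ apart, so the levels are bounded above. By claim 2 there are finitely many absorptions. Each execution of line 15 deletes an entry, and claim 5 follows. □

The next lemma shows that promoted weight gives a lower bound on the cost of every solution. Define

$$W_\ell=\sum_{j\in\mathbb Z}2^j\min\{\ell,E_j\}.$$

**Lemma 4.** *At the end of any call after start-up, every solution $(C,Z)$ and every $\ell$ satisfy*

$$\mathrm{Top}_\ell(u(C,Z))\ge\frac a8\,W_\ell .$$

*Proof.* Call an item *$j$-far* if its distance from $C$ exceeds $a2^j$. Let $F_j$ be the number of $j$-far items.

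Consider a promotion from level $j$, and let $S$ be the set of points that give up weight. Call $q\in S$ *near* if $\delta(q,C)\le(a+2)2^j$. Near points with the same closest center are pairwise within $(2a+4)2^j$. So there are at most $k\deg_j\le|S|/2$ near points. In the start-up promotion there are at most $k\le b/2$ of them, by line 4.

By Lemma 3(2), every item represented by a point that is not near is $j$-far. All points of $S$ give up the same weight, so at least half of the promoted items are $j$-far. Different promotions from level $j$ involve disjoint sets of items. Therefore

$$F_j\ge E_j/2 .$$

If $E_j>0$, then $j\le h$, and Lemma 3(4) gives $F_j\ge F_h\ge b/2\ge2z$. So the number of entries of $u(C,Z)$ that exceed $a2^j$ is at least $F_j-z\ge F_j/2\ge E_j/4$. Splitting the integral (1) into the intervals $(a2^{j-1},a2^j]$ yields

$$\mathrm{Top}_\ell(u(C,Z))\ge\sum_j a2^{j-1}\min\{\ell,E_j/4\}\ge\frac a8W_\ell.\qquad\square$$

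The same quantity bounds the displacement from above. Items moved by the floor need separate care, because they may all be close to the centers. The square in the definition of $\varphi$ makes their displacements summable.

**Lemma 5.** *At the end of any call after start-up, $\mathrm{Top}_\ell(v)\le8W_\ell$ for every $\ell$.*

*Proof.* Fix a set $I$ of $\ell$ indices. Split it according to how each item reached its current level.

Suppose $x_i$ arrived there by a promotion from level $j$. Then $v_i\le2^{j+2}$. For each $j$ there are at most $\min\{\ell,E_j\}$ such indices in $I$, so together they contribute at most $4W_\ell$.

Otherwise $x_i$ was last absorbed at the level $\varphi$ selected by line 8 during some call $s\ge i$. At that moment $\Psi=2^je^2$ for some $j$ and some $e\le\min\{s,E_j\}$. Thus

$$v_i\le2^{\varphi+1}\le\frac{2\Psi}{s^2}\le2\sum_j2^j\min\{1,E_j/i\}^2 .$$

For an integer $E\ge0$ we have $\sum_{i>E}E^2/i^2\le E$. Consequently

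$$\sum_{i\in I}\min\{1,E/i\}^2\le\min\{\ell,2E\}\le2\min\{\ell,E\}.$$

So the items of the second kind also contribute at most $4W_\ell$. □

Lemmas 4 and 5 hold in every metric space. The dimension enters only in the space bound. By Lemmas 1 and 3(1),

$$\deg_j\le(8a+16)^D\le(528/\varepsilon)^D .$$

Set

$$K=2k(528/\varepsilon)^D,\qquad B(t)=\min\big\{t,\;K(2\log^+(t/K)+5)+2b\big\}.$$

**Lemma 6.** *After call $t$ at most $B(t)$ entries are stored. During the call the algorithm uses $O(B(t))$ words.*

*Proof.* Before start-up there are at most $\min\{t,b\}$ entries. After start-up, call a *checkpoint* any test of line 9, and the end of any call. At a checkpoint:

- every level below $\varphi$ is empty and has a zero counter, by line 17;
- every level $j\le h$ has fewer than $K$ entries, by line 13;
- level $h+1$ has at most $\max\{K,b\}$ entries, by lines 5 and 13.

For the second point, note that when $h$ increases to $j$, the loop of line 13 continues under the test for $j\le h$.

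We claim that at a checkpoint the levels have at most $B(t)$ entries in total. Every entry holds an item, so the total is at most $t$, and we may assume $t>K$. Let $J$ be the least integer with $2^JK^2>\Psi$. Then

$$2^{J-1}K^2\le\Psi<2^{\varphi+1}t^2 .$$

Hence there are fewer than $2\log(t/K)+3$ levels from $\varphi$ to $J$. Together they have at most $K(2\log(t/K)+3)+b$ entries.

Above level $J$ we count items instead of entries. Since $\Psi$ never decreases, in every call $s$ with $K<s\le t$ the floor has so far satisfied $2^\varphi\le\Psi/s^2<2^J$. In those calls, line 8 selected only levels below $J$, and line 17 never reset $e_J$.

Consider an item $x_i$ with $i>K$ that is now held above level $J$. Either it is one of the $b$ items placed by line 5, or it was promoted from level $J$ and is still counted in $e_J$. Also $2^Je_J^2\le\Psi$, so $e_J<K$. Adding the items with $i\le K$, at most $2K+b$ items are held above level $J$. This proves the claim.

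It remains to count buffers and counters. Each buffer has at most one entry for each point stored at the start of the call, and one for $x_t$. So it has at most $B(t-1)+1$ entries. Between checkpoints only one level gains entries, and it gains at most $|P|$. At a checkpoint the nonzero counters have indices in $[\varphi,h]$, and $2^h\le\Psi<2^{\varphi+1}t^2$ shows that there are $O(\log t)=O(B(t))$ of them. The value $\Psi=2^je^2$ is stored as the pair $(j,e)$. □

These lemmas combine into our main result.

**Theorem 7.** *Algorithm 1 is deterministic, makes one pass, and takes only $k$, $z$ and $\varepsilon$ as parameters. For every $n$, its output after $n$ items is a universal ε-bounded coreset of those items. With $K=2k(528/\varepsilon)^D$, the coreset size and the working memory in words are both*

$$O\big(\min\{n,\;z+K\log(2+n/K)\}\big).$$

*The amortized number of distance evaluations per item is $O((K+z)\log(n\Delta/\varepsilon))$.*

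*Proof.* Before start-up, $v=0$. Afterwards, Lemmas 4 and 5 give, for every solution and every $\ell$,

$$\mathrm{Top}_\ell(v)\le8W_\ell\le\frac{64}a\,\mathrm{Top}_\ell(u(C,Z))=\mathrm{Top}_\ell(\varepsilon\,u(C,Z)).$$

Lemma 2 extends this to every symmetric norm. Lemma 6 gives the size and the memory.

We now count distance evaluations. Up to and including start-up there are $O(b)$ per item. Let $h_0$ be the level chosen in line 4. The floor is never below $h_0-2\log n-1$, and $(2a+4)2^{h_0+1}$ is at least the smallest nonzero distance. Also $2^h$ is always below the largest distance. So only $O(\log(n\Delta/\varepsilon))$ levels are ever used, and by Lemma 3(2) there are $O(n\log(n\Delta/\varepsilon))$ absorptions.

To maintain the degrees, store with each entry of $S_j$ its number of neighbors in $S_j$ within $(2a+4)2^j$. A level never has more than $\max\{K,b\}+1$ entries. So an absorption costs $O(K+z)$ evaluations, and so does the later deletion of the entry that it may create. □

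Since the algorithm is deterministic, the theorem also holds for streams chosen adaptively from its earlier outputs.

The coreset can replace the stream in constrained problems too. An **assignment** $\sigma$ discards at most $z$ items and sends each of the others to one of at most $k$ centers, not necessarily the closest. Its cost is the norm of the resulting distance vector, with zeros for discarded items. Write $\tau X$ for the sequence of representatives.

**Corollary 8.** *For every symmetric norm and every assignment $\sigma$,*

$$|\mathrm{cost}(\tau X,\sigma)-\mathrm{cost}(X,\sigma)|\le\varepsilon\,\mathrm{cost}(X,\sigma).$$

*Hence, for any set of allowed centers and any bounds on the cluster sizes, centers that are $\rho$-approximate for the coreset are $\rho\frac{1+\varepsilon}{1-\varepsilon}$-approximate for the stream.*

*Proof.* The two distance vectors differ by at most $v_i$ in coordinate $i$, so their norms differ by at most $\|v\|$. If $\sigma$ uses centers $C$ and discards $Z$, then $\|v\|\le\varepsilon\|u(C,Z)\|\le\varepsilon\,\mathrm{cost}(X,\sigma)$. A point of weight $w$ is treated as $w$ items, so the same assignments are feasible for $X$ and for $\tau X$. □

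The norm, the allowed centers and the size bounds can all be chosen after the pass.

## 3.2 One-pass coreset construction with a fixed budget

### 3.2.1 Description

Suppose now that the memory is prescribed instead of the accuracy. Given an integer $m\ge2$, we change Algorithm 1 in three places:

- set $b=m$;
- call a level full exactly when it has at least $m$ entries;
- replace $2a+4$ by $4$ in line 4.

This variant does not use $k$, $z$ or $\varepsilon$ at all.

### 3.2.2 Analysis

**Theorem 9.** *The variant outputs at most $m(2\log^+(n/m)+7)$ points, and its memory in words is within a constant factor of this bound. The output is a universal ε-bounded coreset simultaneously for all $k$, $z$ and $0<\varepsilon<1$ with*

$$m\ge\max\{2k(528/\varepsilon)^D,\;4z\}.$$

*In particular, given $n$ and a budget $M\le n$, let $L=\log(2n/M)$ and $m=\lfloor M/(20L)\rfloor$. If*

$$\varepsilon=528\,(80kL/M)^{1/D}$$

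*is less than 1 and $z\le m/4$, then the output is a universal ε-bounded coreset of at most $M$ points.*

*Proof.* The proofs of Lemmas 3 and 5 are unchanged. The proof of Lemma 6 applies with $K=b=m$.

Fix admissible $k,z,\varepsilon$ and put $a=64/\varepsilon$. The proof of Lemma 4 needs two facts: that $b\ge4z$, and that at most half of the points in each promotion are near. The first holds by assumption. For the second, a promotion from level $j$, including the start-up one, involves at least $m$ points that are pairwise more than $2^j$ apart. By Lemma 1, at most $k(8a+16)^D\le m/2$ of them are near. Accuracy now follows as in Theorem 7.

For the last claim, $\varepsilon<1$ implies $M>80L$. Hence $m\ge2$ and $m\ge M/(40L)=2k(528/\varepsilon)^D$. Also $\log(n/m)\le\log(20L\,2^L)\le\log20+2L$. Since $L\ge1$, the size is at most $m(4L+16)\le20Lm\le M$. □

Compared with [1, Theorem 11], the factor $\log^2n$ in the accuracy becomes $\log(2n/M)$.

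# Chapter 4. Lower bounds

This chapter examines how far the memory bound of Theorem 7 could be reduced, first in the worst case and then on individual streams.

## 4.1 Optimality of the coreset size

We work in $\mathbb R^D$ with the $\ell_\infty$ distance, where a ball is covered by $2^D$ balls of half the radius. The hard instance fills an exponential grid, of the kind used for the upper bound in [19], so that all its points contribute about equally to the cost.

**Theorem 10.** *Let $n,k,D\ge1$ and $z\ge0$ be integers, let $0<\varepsilon\le1/16$, and put $K'=k\lfloor1/(16\varepsilon)\rfloor^D$. There are $n$ items in $(\mathbb R^D,\ell_\infty)$ for which every ε-bounded coreset has size*

$$\Omega\big(\min\{n,\;z+K'\log(2+n/K')\}\big),$$

*even if its points may lie anywhere in the space. The implied constant is absolute.*

*Proof.* Let $g=\lfloor1/(16\varepsilon)\rfloor$. First assume $n\ge K'$, and put $L=\lfloor\log(1+n/K')\rfloor\ge1$. Take $k$ origins at pairwise distance at least $2^{L+2}$. For each origin $o$, each ring index $0\le i<L$ and each $y\in\{0,\dots,g-1\}^D$, place $2^{L-1-i}$ items at the *site*

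$$o+2^i(\mathbf 1+y/g).$$

There are $N=K'L$ sites, holding $K'(2^L-1)\le n$ items. Put the remaining items at an origin. With the origins as centers each site costs less than $2^L$, so $\nu^\star<N2^L$.

A site of ring $i$ is at distance at least $2^{i-1}/g$ from every other site whose ring index is at most $i$. So if each site of ring $i$ is given the open ball of radius $2^{i-2}/g$, all these balls are disjoint. A coreset with at most $N/2$ points misses at least $N/2$ of them. The items of each missed site are displaced by at least $2^{L-3}/g$ in total. The overall displacement is then at least

$$\frac{N2^L}{16g}\ge\varepsilon N2^L>\varepsilon\nu^\star .$$

So more than $K'L/2$ points are needed. If $n<K'$, take $L=1$ and keep only $N=n$ of the sites. The same argument shows that more than $n/2$ points are needed.

Finally, an input supported on exactly $\min\{n,z+1\}$ points, all but one of which occur once, has $\nu^\star=0$. Its coreset must contain all of these points. The harder of the two instances gives the stated bound. □

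We have $1\le K/K'\le2^{O(D)}$. So for every fixed $D$, Theorems 7 and 10 match up to a constant factor, for all $n$, $k$, $z$ and $\varepsilon\le1/16$.

## 4.2 Impossibility of instance-optimal memory

One might ask for memory bounded in terms of the smallest coreset of the particular prefix read so far. This is impossible for algorithms that output stream points, even with randomization and on the real line.

**Proposition 11.** *Let $k=1$, $z=0$, $0<\varepsilon<1/8$ and $0<\varepsilon'<1$. Let $G:\mathbb N\to\mathbb N$ be nondecreasing, and let $m_t$ denote the least size of an $\varepsilon'$-bounded coreset of the first $t$ items. There is a stream in $\mathbb R$ with the following property. If a one-pass run stores at most $G(m_t)$ stream points after each item $t$, then no subset of its final stored points supports an ε-bounded coreset.*

*Proof.* Let $\gamma\le\varepsilon'$ be a power of two. The stream begins with $-1$ and $0$, and continues with $1/\gamma$ stages. For stage $s$ choose a power of two

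$$N_s\ge2G(2+N_1+\dots+N_{s-1}).$$

Choose $N_s$ previously unused powers of two $y\le\gamma/N_s$, and insert each of them $\gamma/(N_sy)$ times. Moving one whole stage to $0$ costs $\gamma$. The optimum is at least $1$ from the second item on, and at most $2$ at the end.

At the end of stage $s$, moving that stage to $0$ and keeping all earlier points shows that $m_t\le2+N_1+\dots+N_{s-1}$. So at least $N_s/2$ values of the stage are not stored at that time, and they never recur. Such a value $y$ is at distance at least $y/2$ from every other stream point. Its items are therefore displaced by at least $\gamma/(2N_s)$ in total. Each stage contributes at least $\gamma/4$, so the final displacement is at least $1/4>2\varepsilon\ge\varepsilon\nu^\star$. □

# Chapter 5. Conclusions

For bounded coresets in a fixed doubling dimension, the worst-case offline size can be reached in one deterministic pass with no knowledge of the dimension. The same size suffices for all symmetric norms at once, and outliers cost only an additive term.

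The bases of the exponentials in Theorems 7 and 10 differ by a constant factor that we did not try to minimize, and we have not evaluated the algorithm experimentally. It also remains open whether summaries of this size can be merged repeatedly. Lemma 3(2) relies on the fact that two entries of the same level are never fused, and a merge would require exactly that.
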